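# Learning from Noisy Data and Arbitrary Markovian Processes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes can be learned in polynomial time when the labels suffer classification noise and the instances follow a Markov chain with no bound on its mixing time. They are exactly the classes that can be learned in polynomial time under each difficulty alone: from noisy independent examples, and from noise-free examples with a mistake bound. The prediction error then falls with the same power of the sample size as for independent data, up to logarithms. For halfspaces in $\mathbb R^d$ with margin $\rho$, and labels flipped with varying probabilities at most $\eta$, we give a direct algorithm that makes $\eta T+\tilde O(d^3\sqrt{T\log(2/\rho)})$ mistakes on any sequence of $T$ examples. We also extend the characterisation to real-valued functions.

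**Keywords:** PAC Learning, Classification Noise, Markovian Process, Mistake Bound, Halfspaces, Real-valued Function Learning.

## 1. Introduction

Valiant's probably approximately correct (PAC) model [25] assumes that instances are independent and labels are correct. Angluin and Laird [2] allowed each label to be flipped with probability $\eta<1/2$. Aldous and Vazirani [1] and Gamarnik [19] allowed the instances to follow a Markov chain. Chinthalapati [12] allowed both, by thinning the trajectory until it is nearly independent and then minimising disagreements. The resulting sample size is the Angluin–Laird bound multiplied by a mixing time. The mixing time can be exponential in the length of an instance, and minimising disagreements is NP-hard even for conjunctions [2].

In this paper we ask when both costs can be avoided. A slowly mixing chain may spend the whole training period in a set of tiny stationary probability. We therefore measure error on the next example that the process produces, as in [1]. We prove three results.

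1. A class is learnable in polynomial time from all noisy Markov chains if and only if it has a polynomial-time noise-tolerant PAC learner and a polynomial-time noise-free mistake-bound learner (Theorem 3.2). Both are used as black boxes, and the rate of the PAC learner is preserved (Theorem 3.1).
2. Halfspaces are learnable from arbitrary sequences at rate $T^{-1/2}$, with $O(d^2)$ arithmetic operations per example and only logarithmic dependence on the margin (Theorem 4.1). This holds even under the malicious misclassification noise of Sloan [24], now called Massart noise.
3. The characterisation extends to real-valued functions with quadratic loss (Theorem 5.1).

Combining the two learners is not immediate. One wrong label can ruin a mistake-bound learner, and in general no procedure can correct every label. Moreover, a PAC learner promises nothing on dependent data. We show that it can nevertheless correct *most past* labels. We then wait until the current hypothesis contradicts many corrected labels, at which point a randomly chosen contradiction is very likely to be genuine.

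Without computational limits, noisy learning from arbitrary sequences was settled by Ben-David, Pál and Shalev-Shwartz [3], using exponentially many experts. The reduction closest to ours is that of Foster, Han, Qian and Rakhlin [18]. They pass offline estimates to an online learner that must itself tolerate wrong labels, and they show that an offline estimator alone cannot in general be converted efficiently.

Halfspaces can be learned efficiently from independent examples with classification noise [6, 13] and with Massart noise [15]. With margin $\rho$, the rate $\tilde O(T^{-1/2}/\rho)$ is obtained in [9]. For arbitrary sequences, Diakonikolas, Kontonis, Tzamos and Zarifis [16] obtain $\eta T+O(T^{3/4}/\rho)$ mistakes. The margin can be exponentially small on the Boolean cube, and we know of no earlier efficient algorithm for arbitrary sequences that avoids a polynomial dependence on $1/\rho$.

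## 2. Correcting past labels in the presence of classification noise

Let $X=\{0,1\}^n$, let $H=H_n$ be a class of functions from $X$ to $\{-1,1\}$, and let $f\in H$ be the target. The examples are $(x_t,y_t)$ for $1\le t\le T$, where $T\ge2$ and $y_t=e_tf(x_t)$. The sign $e_t$ is $-1$ with probability $\eta$, independently of everything that happens before $y_t$ is shown. The learner knows a bound $\eta_b$ with $0\le\eta\le\eta_b<1/2$. We write

$$\gamma=1-2\eta,\qquad \gamma_b=1-2\eta_b,\qquad er_P(g)=P\{x:g(x)\ne f(x)\}.$$

Hypotheses are circuits, and algorithms may toss coins of rational bias. We consider three increasingly general sources of instances.

- A *Markov source* is an irreducible aperiodic chain on a subset of $X$, with any initial distribution, independent of the noise and of the learner's coins.
- An *oblivious source* is any process independent of the noise and of the learner's coins.
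- An *adaptive source* chooses $x_t$ with knowledge of the whole past, including the noise and the predictions.

**Definition 2.1.** *A noise-tolerant PAC learner with exponent $c\in(0,1]$ takes $m$ independent noisy examples, runs in time polynomial in $n,m,1/\gamma_b$, and outputs a hypothesis $g$ with*

$$\mathbb E\,er_P(g)\le C(n/\gamma_b)^a\,m^{-c} \tag{1}$$

*for all distributions $P$, all $f\in H$ and all $\eta\le\eta_b$. Here $C\ge1$ and $a\ge0$ are constants.*

A class has such a learner for some $c$ exactly when it is efficiently learnable with classification noise in the usual $(\epsilon,\delta)$ sense.

**Definition 2.2.** *A corrector computes, at each time $t$, a hypothesis $g_t$ from the first $t$ examples, in time polynomial in $n,T,1/\gamma_b$. It has error count $K$ if, with probability at least $1-1/T$,*

$$|\{s\le t:g_t(x_s)\ne f(x_s)\}|\le K\quad\text{for every }t\le T. \tag{2}$$

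We need two lemmas. The first is standard confidence amplification.

**Lemma 2.1.** *Let $r$ be odd, and take $r$ independent hypotheses, each with expected error at most $\epsilon$ under $P$. With probability at least $1-e^{-r/32}$, their majority vote has error at most $32\epsilon$.*

**Proof:** Call a hypothesis good if its error is at most $8\epsilon$. Each is good with probability at least $7/8$. By Hoeffding's inequality, at most $r/4$ are not good, except with probability $e^{-r/32}$. In that case at least $r/4$ good hypotheses are wrong wherever the vote is wrong. The error of the vote is therefore at most $8\epsilon r/(r/4)$. ■

Sampling with replacement from past examples makes the instances independent, but a repeated index repeats its noise. Avoiding repetitions would restrict us to about $\sqrt t$ examples and halve the exponent. Instead we split one label into several independent, noisier labels. This kind of cloning is used in average-case reductions by Brennan, Bresler and Huleihel [8].

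**Lemma 2.2.** *Let $\gamma$ be known and $r\ge2$. Given a random sign $y$ of mean $\gamma v$, where $v\in\{-1,1\}$ is unknown, one can efficiently produce $r$ independent signs of mean $\gamma v/r$.*

**Proof:** Let $P_\pm$ be the law of $r$ independent signs of mean $\pm\gamma/r$. Put

$$\tau(\xi)=\frac{P_+(\xi)-P_-(\xi)}{P_+(\xi)+P_-(\xi)}=\tanh\Big(\operatorname{artanh}(\gamma/r)\sum_{i=1}^r\xi_i\Big).$$

Since $\tanh$ is subadditive on $[0,\infty)$, we have $|\tau|\le\gamma$. Draw $\xi$ from $P_+$. Output $\xi$ with probability $(1+y\tau(\xi)/\gamma)/2$, and otherwise output $-\xi$. As $\tau$ is odd, the law of the output given $y$ is

$$\frac{P_++P_-}{2}+\frac y\gamma\cdot\frac{P_+-P_-}{2}.$$

Averaging over $y$ gives $P_v$. ■

**Theorem 2.1.** *Suppose that $H$ has a learner $A$ satisfying (1).*

*(a) For oblivious sources and known $\gamma$, there is a corrector with error count*
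$$K=O\big((n/\gamma_b)^a(\ln T)^{a+1}T^{1-c}\big).$$

*(b) For adaptive sources, with only $\gamma_b$ known, there is a corrector with error count*
$$K=O\big(((n/\gamma_b)^a+\sqrt n)\,T^{1-c/5}\big).$$

**Proof:** Let $r$ be the least odd integer that is at least $32\ln(2T^3)$. Let $P_t$ be the empirical distribution of $x_1,\dots,x_t$.

*(a)* Condition on the instances. For $t<r$ output any hypothesis. Otherwise put $m=\lfloor t/r\rfloor$ and draw $rm$ independent uniform indices from $\{1,\dots,t\}$. Split every label into $r$ copies by Lemma 2.2, and give the $j$th occurrence of an index its $j$th copy.

Some index occurs more than $r$ times with probability at most

$$t\binom tr t^{-r}\le\frac T{r!}\le\frac1{2T^2}.$$

In that event output any hypothesis. Outside it, the experiment coincides with one in which every occurrence receives a fresh label. That experiment yields $r$ independent samples of size $m$ from $P_t$, with $\gamma/r$ in place of $\gamma$.

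Run $A$ on each sample with parameter $\gamma_b/r$, and let $g_t$ be the majority vote. By Lemma 2.1, except with total probability $1/T^2$, the number of indices at which $g_t$ is wrong is at most

$$32\,t\,C(nr/\gamma_b)^am^{-c}\le64\,Cr\,(nr/\gamma_b)^a\,T^{1-c}.$$

A union bound over $t$ proves (a).

*(b)* Later instances may now encode earlier noise. We use a small random subsample, a device used against adaptive corruptions in [4]. Put $m=\lceil T^{1/5}\rceil$. Let $\Psi(z_1,\dots,z_m;x)$ be the probability that $A$, run on the labelled examples $z_1,\dots,z_m$, outputs a hypothesis that is wrong at $x$.

Fix a position $j$ and a value $Z$ of all arguments other than $z_j$. As a function of $z_j=(x',y)$ we can write

$$\Psi=\bar\Psi_{j,Z}(x')+y\,\Delta_{j,Z}(x'),\qquad|\Delta_{j,Z}|\le\tfrac12.$$

There are at most $m2^{(n+1)m}$ pairs $(j,Z)$. Put $\Lambda=\ln(2T^2m2^{(n+1)m})=O(nm)$. By Azuma's inequality and a union bound, with probability at least $1-1/(2T)$,

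$$\sum_{s\le t}\big(y_s-\gamma f(x_s)\big)\Delta_{j,Z}(x_s)\le\sqrt{2T\Lambda}\quad\text{for all }j,Z\text{ and }t\le T. \tag{3}$$

Fix a history up to time $t$ for which (3) holds at $t$. Draw $m$ training examples and one test instance from it, using independent uniform indices. In the analysis, replace the training labels one at a time by fresh signs, the label of an instance $x'$ having mean $\gamma f(x')$.

The $j$th index is independent of all the other arguments of $\Psi$. By (3), the $j$th replacement therefore lowers $\mathbb E\Psi$ by at most $\sqrt{2T\Lambda}/t$. After all replacements, (1) applies with $P=P_t$. Hence the output $g$ of $A$ on the original subsample satisfies

$$t\,\mathbb E\,er_{P_t}(g)\le C(n/\gamma_b)^a\,Tm^{-c}+m\sqrt{2T\Lambda}.$$

The last term is $O(\sqrt n\,T^{4/5})$. Let $g_t$ be the majority vote of $r$ independent repetitions. Lemma 2.1 and a union bound over $t$ prove (b). ■

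## 3. Learning from noisy examples that follow an arbitrary Markov chain

An *online learner* is given $n,\gamma_b,T$. At time $t$ it sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. It makes an *error* if $\hat y_t\ne f(x_t)$. It is *efficient* if it runs in time polynomial in $n,T,1/\gamma_b$.

**Definition 3.1.** *$H$ is efficiently learnable from a family of noisy sources if, for some constant $c>0$, an efficient online learner makes at most $\mathrm{poly}(n/\gamma_b)\,T^{1-c}$ expected errors, for every target, every $\eta\le\eta_b$ and every source in the family.*

We use Littlestone's mistake-bound model [22] in its counterexample form, allowing randomisation.

**Definition 3.2.** *A mistake-bound learner holds a hypothesis $h$. It computes its first hypothesis, and a new one after each pair $(x,v)$ it receives, in time polynomial in $n$. The pair is a correct counterexample if $v=f(x)\ne h(x)$. The learner has bound $M=\mathrm{poly}(n)$ if, for every $f\in H$, no strategy that watches its hypotheses can supply $M$ correct counterexamples from the start with probability above $1/4$.*

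A deterministic algorithm that makes fewer than $M$ mistakes on every noise-free sequence qualifies. Nothing is required after an incorrect counterexample. We impose a time limit on each update, and use a constant hypothesis if the learner returns none.

**Lemma 3.1.** *A corrector with error count $K\ge1$ and a mistake-bound learner $B$ with bound $M$ give an efficient online learner with at most $10M^2K+1$ expected errors.*

**Proof:** We may take $K$ to be an integer. The online learner predicts with the current hypothesis $h$ of $B$. An *epoch* is a period between updates. After time $t$, form

$$D_t=\{s\le t\text{ in the current epoch}:g_t(x_s)\ne h(x_s)\}.$$

If $|D_t|\ge4MK$, choose $s\in D_t$ uniformly, give $(x_s,g_t(x_s))$ to $B$, and start a new epoch. After $M$ updates, restart $B$ with fresh coins. A *run* is a period between restarts, and it contains at most $M$ epochs.

In the analysis, halt the process as soon as some $g_t$ violates (2), before that $g_t$ is used. This changes the expected number of errors by at most $T\cdot(1/T)=1$.

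*Step 1: each epoch has at most $4MK+K$ errors.* Suppose that the epoch has more than one round and ends at time $t$. Then $|D_{t-1}|\le4MK-1$. Every error in the epoch before time $t$ either belongs to $D_{t-1}$ or is one of the at most $K$ indices where $g_{t-1}$ is wrong. Time $t$ adds at most one error.

*Step 2: the expected number of runs is at most two.* If $s\in D_t$ and $g_t(x_s)=f(x_s)$, then $s$ gives a correct counterexample. Given the past, each update is thus incorrect with probability at most $K/(4MK)$. A run contains an incorrect update with probability at most $1/4$. By Definition 3.2, it contains $M$ correct updates with probability at most $1/4$. So each run, given the earlier ones, leads to a restart with probability at most $1/2$.

The halted process therefore makes at most $2M(4MK+K)\le10M^2K$ expected errors. ■

To deal with an unknown noise rate we use exponential weights. The argument is a variant of one in [3].

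**Lemma 3.2.** *For any source, $N$ online learners can be combined into one that makes at most $2L+4\gamma_b^{-2}\ln N$ expected errors, where $L$ is the least expected number of errors among them.*

**Proof:** Put $\lambda=\gamma_b/2$. At time $t$ follow learner $i$ with probability proportional to $\exp(\frac\lambda2\sum_{s<t}y_s\hat y_{i,s})$. Let $q_t$ be the resulting conditional probability of error. After division by a common factor, the total weight following time $t$ is

$$W_t=\sum_i\exp\Big(-\lambda\sum_{s\le t:\ \hat y_{i,s}\ne f(x_s)}e_s\Big).$$

Thus $W_t/W_{t-1}=1-q_t(1-e^{-\lambda e_t})$. Since $\mathbb Ee^{-\lambda e_t}\le1-\lambda\gamma+\lambda^2\le1-\lambda\gamma/2$,

$$\mathbb E\ln W_T\le\ln N-\frac{\lambda\gamma}2\sum_t\mathbb Eq_t.$$

Keeping only the best learner's term gives $\mathbb E\ln W_T\ge-\lambda\gamma L$. Comparing the two bounds proves the lemma. ■

**Theorem 3.1.** *Suppose that $H$ has a noise-tolerant PAC learner satisfying (1) and a mistake-bound learner with bound $M$. Then an efficient online learner makes*

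$$O\big(M^2(n/\gamma_b)^a(\ln T)^{a+1}\,T^{1-c}+\gamma_b^{-2}\ln T\big)$$

*expected errors on every oblivious source, and in particular on every Markov source. Another makes $\mathrm{poly}(n/\gamma_b)\,T^{1-c/5}$ expected errors on every adaptive source.*

**Proof:** The second claim follows from Theorem 2.1(b) and Lemma 3.1.

For the first, apply Theorem 2.1(a) and Lemma 3.1 with each guess $\gamma'=\gamma_b+j/T^2\le1$, where $j=0,1,\dots$. There are at most $T^2+1$ guesses, and one is within $1/T^2$ of $\gamma$. The noise sequences for this guess and for $\gamma$ can be coupled to agree with probability at least $1-1/T$. The corresponding learner therefore makes at most $10M^2K+2$ expected errors. Combine the learners by Lemma 3.2. ■

No property of the chain enters Theorem 3.1. The mistake bound takes the place of the mixing factor in [12]. The next theorem shows that both hypotheses are necessary.

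**Theorem 3.2.** *The following are equivalent.*

*(i) $H$ is efficiently learnable from noisy Markov sources.*

*(ii) $H$ is efficiently learnable from noisy adaptive sources.*

*(iii) $H$ has a noise-tolerant PAC learner and a mistake-bound learner.*

*When they hold, the attainable exponents $c$ for independent, Markov and oblivious sources have the same supremum.*

**Proof:** Theorem 3.1 shows that (iii) implies (ii), and (ii) contains (i). Assume (i), with learner $L$ and exponent $c$.

*Step 1: the PAC learner.* Independent draws from $P$ form a Markov source on the support of $P$. Given $m$ examples, choose $t\le m$ uniformly and run $L$, with horizon $m$, on the first $t-1$ of them. Fix its coins and output the map from $x_t$ to its prediction. The expected error of this hypothesis is the expected fraction of errors made by $L$, so (1) holds with the same $c$. Together with Theorem 3.1, this also gives the claim about exponents.

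*Step 2: the mistake-bound learner.* Take $\eta_b=0$ and choose $T=\mathrm{poly}(n)$ so that $L$ makes at most $T/5$ expected errors. This bound also holds on every fixed sequence of $T$ distinct instances. To see this, start a chain at the first instance. Let it move to the cyclically next instance with probability $1-\zeta$, and to a uniform one otherwise. Then let $\zeta\to0$.

The learner $B$ stores its counterexamples in order. At a stored instance its hypothesis returns the stored label. At any other $x$, it returns the majority prediction of $O(n+\ln T)$ independent copies of $L$, run on the stored sequence followed by $x$. The coins are drawn afresh at each update and built into the hypothesis.

Apply Hoeffding's inequality and a union bound over all $x\in X$ and the first $T$ hypotheses. With probability at least $3/4$, each hypothesis is wrong only at unstored instances where $L$, after the stored sequence, is wrong with probability at least $1/3$. On this event, $T$ correct counterexamples would form a sequence of distinct instances on which $L$ makes at least $T/3$ expected errors. No such sequence exists, so $B$ has bound $M=T$. ■

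Theorem 3.2 applies to every class that is efficiently learnable both from statistical queries [20] and with a mistake bound. Examples are halfspaces [6, 23] and axis-parallel boxes in $\{1,\dots,2^b\}^d$ [11, 20].

Each condition in (iii) is a real restriction. Parities have a mistake-bound learner but are conjectured to be hard to learn with noise (see [7]). If one-way functions exist, some efficiently PAC learnable classes have no efficient mistake-bound learner [5].

## 4. Learning halfspaces when the noise rate varies

For halfspaces we can keep the rate $T^{-1/2}$ against adaptive sources, and we can also let the source vary the noise. At time $t$ the source chooses, from the past, a unit vector $x_t\in\mathbb R^d$ and a number $\eta_t\le\eta_b$. The label $y_t$ is $\operatorname{sign}(w^*\cdot x_t)$, flipped by a fresh coin of bias $\eta_t$. The target $w^*$ is a fixed unit vector, and $|w^*\cdot x_t|\ge\rho>0$ for all $t$. In this section we count arithmetic operations, including square roots.

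We use the following standard shallow-cut step of the ellipsoid method.

**Lemma 4.1.** *For $G\ne0$, the set $\{u:\|u\|\le1,\ G\cdot u\ge-\|G\|/(2d)\}$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(24d)}$ times that of the unit ball.*

**Proof:** Take $G$ along the first axis, and put $\beta=1/(2d)$ and $\theta=1/(3d)$. On the set, $\|u\|^2+\theta(u_1+\beta)(u_1-1)\le1$. With $\mu=\theta(1-\beta)/(2+2\theta)$, this implies

$$(1+\theta)(u_1-\mu)^2+\sum_{i>1}u_i^2\le1+\theta\beta+\theta^2/4.$$

Twice the logarithm of the volume ratio is at most $d(\theta\beta+\theta^2/4)-\theta+\theta^2/2\le-\theta/4$. ■

**Theorem 4.1.** *There is an online learner that knows only $d,T,\eta_b$, uses $O(d^2)$ operations per example, and satisfies*

$$\mathbb E\,|\{t:\hat y_t\ne y_t\}|\le\eta_bT+O\Big(d^3\sqrt{T\ln(2d/\rho)\ln(2dT)}\Big).$$

**Proof:** Put $\kappa=1/(4d^2)$ and $\Lambda=\ln(4dT^3)$.

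*Step 1: the algorithm.* The learner holds an ellipsoid $\{w+Su:\|u\|\le1\}$, initially the ball of radius 2 about the origin. The ellipsoid is fixed during each epoch. On seeing $x_t$, the learner computes

$$z_t=\frac{S^\top x_t}{\|S^\top x_t\|},\qquad a_t=\frac{w\cdot x_t}{\|S^\top x_t\|},\qquad\sigma_t=\max(|a_t|,\kappa),\qquad p_t=\frac{a_t}{\sigma_t}.$$

It predicts a random sign of mean $p_t$. Call time $t$ *near* if $|a_t|\le\kappa$, and *far* otherwise. Let $I$ be either the set of near times or the set of far times seen so far in the epoch. The epoch ends as soon as one of these two sets satisfies

$$\Delta(I):=\sum_{t\in I}(\gamma_b-y_tp_t)>\frac2\kappa\sqrt{2\Lambda|I|}. \tag{4}$$

For that set put $Y=\sum_{t\in I}y_tz_t/\sigma_t$, and define $G$ as follows.

- If $I$ is the far set, let $G=Y-\gamma_b\sum_{t\in I}p_tz_t/\sigma_t$.
- If $I$ is the near set, choose a coordinate $i$ maximising $\sum_{t\in I}z_{t,i}^2$, and put $b=\sum_{t\in I}z_{t,i}z_t$. Let $G$ be the longer of the two vectors $\kappa Y\pm\gamma_bb$.

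If $G\ne0$, update the ellipsoid by Lemma 4.1 in the coordinates $u$. The running sums, including $\sum z_tz_t^\top$, and the update each cost $O(d^2)$ operations.

*Step 2: concentration.* Let $V$ consist of the $2d$ vectors obtained by adding $\pm\rho/2$ to one coordinate of $w^*$. Each of them classifies every $x_t$ as $w^*$ does.

Suppose that $v\in V$ lies in the ellipsoid at the start of an epoch, and write $v=w+Su$. Then $\ell_t=a_t+z_t\cdot u$ has the sign of $w^*\cdot x_t$. Hence $y_t\ell_t$ has conditional mean at least $\gamma_b|\ell_t|$. Also $|\ell_t|/\sigma_t\le2/\kappa$.

Apply the Azuma–Hoeffding inequality to the first $N$ near times, or the first $N$ far times, of the epoch. Take a union bound over the starting time, the two types, $N$ and $v$. Except with probability $4dT^2e^{-\Lambda}=1/T$, in all these cases

$$\sum_{t\in I}\frac{y_t\ell_t}{\sigma_t}\ge\gamma_b\sum_{t\in I}\frac{|\ell_t|}{\sigma_t}-\frac2\kappa\sqrt{2\Lambda|I|}.$$

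We assume this event until the end of Step 4. The left side equals $\gamma_b|I|-\Delta(I)+Y\cdot u$. So when (4) holds,

$$Y\cdot u>\gamma_b\sum_{t\in I}\Big(\frac{|\ell_t|}{\sigma_t}-1\Big). \tag{5}$$

*Step 3: every update keeps $V$.* At a far time $|p_t|=1$, so

$$|\ell_t|/\sigma_t\ge p_t\ell_t/\sigma_t=1+p_t\,z_t\cdot u/\sigma_t.$$

For the far set, (5) therefore gives $G\cdot u>0$.

At a near time $\sigma_t=\kappa$ and $|\ell_t|\ge|z_t\cdot u|-\kappa$. Also $|b\cdot u|\le\sum_{t\in I}|z_t\cdot u|$. For the near set, (5) therefore gives

$$\kappa Y\cdot u>\gamma_b|b\cdot u|-2\gamma_b\kappa|I|,$$

and so $G\cdot u>-2\gamma_b\kappa|I|$. The $z_t$ are unit vectors, so $\|b\|\ge b_i\ge|I|/d$. Hence $\|G\|\ge\gamma_b\|b\|\ge\gamma_b|I|/d$, and

$$G\cdot u>-2\kappa d\,\|G\|=-\|G\|/(2d).$$

In both cases $G\ne0$ and the new ellipsoid contains $v$. By induction, every ellipsoid contains $V$.

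*Step 4: counting mistakes.* The convex hull of $V$ contains a ball of radius $\rho/(2\sqrt d)$. By Lemma 4.1, the number of epochs is at most

$$R=1+24d^2\ln(4\sqrt d/\rho).$$

The epochs partition the times into at most $\min(2R,T)$ nonempty sets $I$. Each satisfies $\Delta(I)\le(2/\kappa)\sqrt{2\Lambda|I|}+2$, since one example adds at most 2. By the Cauchy–Schwarz inequality,

$$\sum_{t=1}^T(\gamma_b-y_tp_t)\le16d^2\sqrt{\Lambda RT}+2\sqrt{2RT}.$$

Finally, $\Pr(\hat y_t\ne y_t)=\eta_b+\frac12\mathbb E(\gamma_b-y_tp_t)$. The exceptional event of Step 2 adds at most one expected mistake. ■

The reweighting by inverse margin at far times comes from the work on independent examples [15, 10, 9], and rescaling the space goes back to [13, 17]. The new step is the cut at near times. It replaces the preprocessing of the sample, such as outlier removal, on which earlier margin-free noise-tolerant algorithms rely.

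**Corollary 4.1.** *Let $H$ be the class of all halfspaces on $\{0,1\}^n$, with classification noise of unknown rate $\eta\le\eta_b$. For every adaptive source, the expected fraction of errors can be made at most $\epsilon$ with*

$$T=\tilde O\Big(\frac{n^7}{\epsilon^2(1-2\eta_b)^2}\Big)$$

*examples and polynomially many operations.*

**Proof:** Such a halfspace has integer weights of size $2^{O(n\log n)}$ (see [23]). We can thus take $d=n+1$ and $\ln(1/\rho)=O(n\log n)$.

Run the learner of Theorem 4.1 with each noise bound $j\eta_b/T$, for $0\le j\le T$. One of these bounds lies in $[\eta,\eta+1/T]$. Since $\Pr(\hat y_t\ne y_t)=\eta+\gamma\Pr(\hat y_t\ne f(x_t))$, that copy makes $\tilde O(n^{7/2}\sqrt T/\gamma_b)$ expected errors. Now apply Lemma 3.2. ■

This has the same dependence on $\epsilon$ and $\eta_b$ as the bounds of [2, 12], up to logarithms, and it has no mixing factor. Statistical query lower bounds [14] give evidence that efficient algorithms need the factor $1/\epsilon^2$ even for independent examples.

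## 5. Learning real-valued functions from noisy dependent examples

Now let $H$ consist of functions from $X$ to $[-1,1]$. Hypotheses, predictions and labels also take values in $[-1,1]$. We assume only that $y_t$ has conditional mean $f(x_t)$, given everything that precedes it. For a Markov source, each label is drawn independently from a law that depends on its instance.

In Definition 3.1 we replace the number of errors by $\sum_t(\hat y_t-f(x_t))^2$ and put $\gamma_b=1$. The expectation of this sum is the learner's expected quadratic loss minus that of the target.

A *PAC learner* now receives independent examples with labels in $\{-1,1\}$ of mean $f(x)$, as in [21]. In polynomial time it must output $g$ with $\mathbb E\|g-f\|_{L^2(P)}^2\le\mathrm{poly}(n)\,m^{-c}$.

An exact real label could encode the whole target, so the noise-free model must use approximate labels.

**Definition 5.1.** *A tolerant mistake-bound learner is given $\epsilon\in(0,1)$ and satisfies Definition 3.2, where $(x,v)$ is now a correct counterexample if*

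$$|h(x)-f(x)|>\epsilon\quad\text{and}\quad|v-f(x)|\le\alpha.$$

*Here $\alpha\le\epsilon$, and $M$, $1/\alpha$ and the update time are polynomial in $n$ and $1/\epsilon$.*

**Theorem 5.1.** *For a real-valued class $H$, the following are equivalent.*

*(i) $H$ is efficiently learnable from noisy Markov sources.*

*(ii) $H$ is efficiently learnable from noisy adaptive sources.*

*(iii) $H$ has a PAC learner and a tolerant mistake-bound learner.*

**Proof:** Assume (iii) and fix $\epsilon$. Round each label randomly to a sign with the same mean. Call a hypothesis $g$ wrong at $x$ if $|g(x)-f(x)|>\alpha$. By Markov's inequality, the PAC learner is wrong at a random instance with probability at most $\mathrm{poly}(n)\,\alpha^{-2}m^{-c}$.

Lemma 2.1 holds for medians, because more than half of the hypotheses are wrong wherever their median is wrong. The proof of Theorem 2.1(b) uses only that the labels are signs of conditional mean $\gamma f(x_t)$. With $\gamma=1$, it gives a corrector that is wrong on at most

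$$K=\mathrm{poly}(n)\,\alpha^{-2}\,T^{1-c/5}$$

past instances.

In Lemma 3.1, define $D_t$ by the condition $|g_t(x_s)-h(x_s)|>\epsilon+\alpha$. Consider an index $s$ of the current epoch at which $g_t$ is not wrong. If $s\in D_t$, it gives a correct counterexample. If $s\notin D_t$, then $|h(x_s)-f(x_s)|\le3\epsilon$. The two steps of that proof thus bound the expected number of predictions that are off by more than $3\epsilon$ by $10M^2K+1$. It follows that

$$\mathbb E\sum_t(\hat y_t-f(x_t))^2\le9\epsilon^2T+\mathrm{poly}(n,1/\epsilon)\,T^{1-c/5}.$$

Taking $\epsilon=T^{-c'}$ for a small constant $c'>0$ proves (ii), which contains (i).

Assume (i), with learner $L$. The PAC learner is obtained as in Step 1 of Theorem 3.2. For the tolerant learner, choose $T=\mathrm{poly}(n,1/\epsilon)$ so that $L$ has expected total squared error at most $\epsilon^2T/5$. On any sequence of $T$ distinct instances with independent sign labels, at most $T/5$ predictions are then off by more than $\epsilon$, in expectation.

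Put $\alpha=\min(\epsilon,1/(10T))$. Build $B$ as in Step 2 of Theorem 3.2, using medians. Each copy of $L$ receives its own independent signs, whose means are the stored values clipped to $[-1,1]$. The law of these signs is within total variation distance $T\alpha/2\le1/20$ of the law with the true means.

A stored instance cannot be a correct counterexample again, because $\alpha\le\epsilon$. As before, with probability at least $3/4$, every correct counterexample is an instance at which the simulated $L$ is off by more than $\epsilon$ with probability at least $1/3$. With the true means, this probability is at least $1/3-1/20>1/5$. On this event $T$ correct counterexamples are impossible, which proves (iii). ■

Unlike the real-valued bounds of [12], Theorem 5.1 assumes that the regression function belongs to $H$. In exchange, it needs no mixing and gives a polynomial-time algorithm.

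## 6. Conclusions

Classification noise and arbitrary dependence are separate computational obstacles: a class that can be learned efficiently under each can be learned efficiently under both. For Boolean functions and Markovian data, the exponent of the learning curve is the same as for independent data. For halfspaces, a direct algorithm also handles adaptive instances, varying noise rates and exponentially small margins. We do not know whether the general reduction must lose the factor $M^2$, or whether the exponent can be preserved for adaptive sources and for real-valued functions.
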